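# Exact Recovery in Bipartite Graphs with Arbitrary Column Heterogeneity and the Price of Not Knowing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the $n_1$ type I nodes in the Bipartite Stochastic Block Model (BiSBM) with a fixed number $K$ of approximately balanced type I communities. The $n_2$ type II nodes may form any number of communities, with arbitrary sizes and connection probabilities. We only require $\log n_2\le n_1^{o(1)}$.

We determine, up to powers of $\log(n_1n_2)$, how much denser the graph must be for one estimator to succeed wherever an oracle that knows the parameters does. This factor is bounded for $K=2$ and at most polylogarithmic for $K=3$. For $K\ge4$ and $n_2\ge n_1^3$ it equals $n_1^{\gamma_K+o(1)}$, where
$$\gamma_K=\max\Big\{\frac{K-3}{K+3},\ \frac{3(K-4)}{3K+2}\Big\}.$$
It is bounded for every $K$ if there are at most $n_1^{1-\epsilon}$ type II communities, or if the expected degrees on one side are at most $n_1^{2/(K-1)-\epsilon}$. In these bounded regimes, and for edge probabilities below a small constant, an explicit divergence gives the exact recovery threshold of every instance up to a constant factor. The results are information-theoretic: our estimator does not run in polynomial time.

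## 1 Introduction

In many bipartite networks, a small set of nodes has to be clustered through its links to a much larger set. Documents are clustered through words, and individuals through genetic variants. The large side is usually very heterogeneous, and most of its nodes have too few edges for their parameters to be estimated.

The homogeneous case is well understood. Suppose that both sides have a bounded number of balanced, well separated communities and that $n_2\gg n_1\log^2 n_1$. Ndaoud et al. (2022) and Braun and Tyagi (2022) identified $n_1n_2p_{max}^2\asymp\log n_1$ as the minimax sparsity level for exact recovery. Braun (2023) showed that spectral clustering on the hollowed Gram matrix reaches this level without knowing the connection probabilities.

This criterion does not describe a given instance. Adding popular but uninformative columns increases $p_{max}$ without helping. In the other direction, the degrees can reveal the partition while the hollowed Gram matrix is zero. Two questions therefore remain. When is exact recovery possible for an arbitrary connectivity matrix? Can one estimator be optimal for all connectivity matrices at once?

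### 1.1 Main contributions

All results assume a fixed $K$, approximately balanced type I communities and $\log n_2\le n_1^{o(1)}$.

- **The price of adaptation.** We give one estimator and a matching lower bound. Together they determine, up to logarithmic factors, the cost of not knowing the model, for every sparsity level and every number $L$ of type II communities (Theorem 2). The cost can be polynomial in $n_1$ if and only if $K\ge 4$.
- **The threshold of an individual instance.** Suppose that $K=2$, or $L\le n_1^{1-\epsilon}$, or one side has expected degrees at most $n_1^{2/(K-1)-\epsilon}$. Then adaptation costs only a constant factor. If $p_{max}$ is also below a small constant, an explicit divergence locates the threshold up to a constant factor (Theorem 1). No spectral gap or comparability of the edge probabilities is needed.
- **A comparison principle.** The oracle's posterior is a sum over all orderings of the columns. We show that merging columns with similar counts retains a constant fraction of its information (Proposition 2).

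### 1.2 Related work

**Bipartite block models.** Besides the works above, Florescu and Perkins (2016), Cai et al. (2021) and Qing (2026) give sufficient conditions for spectral methods with diagonal deletion. Zhou and Amini (2020) obtain optimal error rates when both partitions can be estimated. Kumar et al. (2025) study the worst-case sample complexity of clustering distributions that are separated in total variation. In the ordinary block model with logarithmic degrees, unknown parameters do not move the exact recovery threshold (Abbe and Sandon, 2015). Theorem 2 shows that the bipartite analogue fails, and by how much.

**Competing with an oracle.** Our benchmark is the permutation-invariant oracle of compound decision theory (Greenshtein and Ritov, 2009). It was used for distribution estimation by Orlitsky and Suresh (2015) and by Han et al. (2025). The latter compare it, up to an additive error, with an oracle that treats coordinates separately.

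The closest question to ours is that of Acharya et al. (2012) on testing and classification with two distributions. They showed that matching the oracle's accuracy with $N$ samples takes between $\Omega(N^{7/6})$ and $\tilde O(N^{3/2})$ samples. In our problem there are many rows and no labels. Moreover, each community supplies side information for separating the others, which is the source of the dependence on $K$.

**Techniques.** We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and estimation by pairwise tests (Birgé, 1983). Grouping symbols by their counts goes back to Good (1953). Our first lower bound construction extends an idea of Acharya et al. (2012). The second hides light coordinates among heavier ones, as in Batu et al. (2000) and Daskalakis et al. (2018).

### 1.3 Notations

We write $n=n_1$ and $\ell=\lceil10\log(n_1n_2)\rceil$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and on the balance parameter $\alpha$. They may change from line to line. Statements hold for $n$ large enough, and "w.h.p." means with probability $1-o(1)$, uniformly over the instances considered. The Bernoulli law is denoted by $\mathcal B(p)$. Square roots, floors and Poisson laws act coordinatewise on vectors, and $0/0=0$.

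For $u,v\ge0$, let
$$\phi(u,v)=\frac{(u-v)^2}{u+v}=\max_{|w|\le1}\big\{2w(u-v)-w^2(u+v)\big\}.$$
For $x\in\mathbb R_+^K$, let $\phi_{ab}(x)=\phi(x_a,x_b)$. The function $\phi$ is convex, homogeneous of degree one, and $3$-Lipschitz for the $\ell_1$ norm. In particular, $\sum_x\phi(f(x),f'(x))$ cannot increase when one Markov kernel is applied to both $f$ and $f'$. We also have $(\sqrt u-\sqrt v)^2\le\phi(u,v)\le2(\sqrt u-\sqrt v)^2$.

## 2 Model and algorithm description

### 2.1 The Bipartite Stochastic Block Model

The rows have labels $z\in[K]^{n}$, the columns have labels $z'\in[L]^{n_2}$, and $\Pi\in[0,1]^{K\times L}$ is the connectivity matrix. Let $\Theta$ be the $K\times n_2$ matrix with entries $\theta_{kj}=\Pi_{kz'_j}$ and columns $\theta_j$. Let $p_{max}=\max_{k,j}\theta_{kj}$. We observe independent variables
$$A_{ij}\sim\mathcal B(\theta_{z_ij}),\qquad i\in[n],\ j\in[n_2].$$
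We allow $L=n_2$, so $\Theta$ can be any matrix with entries in $[0,1]$.

**Assumption 1.** The parameters $K\ge2$ and $\alpha>1$ are fixed. The labeling $z$ is *balanced*: each community has between $n/(\alpha K)$ and $\alpha n/K$ rows.

**Assumption 2.** We have $n\to\infty$ and $\log n_2\le n^{o(1)}$. Hence every fixed power of $\ell$ is $n^{o(1)}$.

Let $d(x,y)$ be the Hamming distance between two labelings, minimized over permutations of $[K]$. An estimator $\hat z$ *succeeds* if $d(\hat z,z)=0$.

**Definition 1.** The matrix $\Theta$ is *recoverable* if some estimator, which may depend on $\Theta$, succeeds with probability at least $0.9$ for every balanced $z$ and every ordering of the columns of $\Theta$.

This oracle knows $\Pi$ and the sizes of the column communities, but neither $z$ nor $z'$. Keeping each edge with probability $1/\lambda$ turns $\Theta$ into $\Theta/\lambda$. So if $\Theta/\lambda$ is recoverable for some $\lambda\ge1$, then so is $\Theta$.

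**Definition 2.** Let $1\le D\le n$ and $L\le n_2$. Call $\lambda\ge1$ *admissible* if a single estimator succeeds with probability at least $0.9$ for every balanced $z$ and every $\Theta$ such that

- $np_{max}\le D$ and $\Theta$ has at most $L$ distinct columns;
- $\Theta/\lambda$ is recoverable.

The *price of adaptation* $\Lambda(D,L)$ is the infimum of the admissible $\lambda$.

The threshold will be expressed through the divergence $I(\Theta)=\min_{a\ne b}I_{ab}(\Theta)$, where
$$I_{ab}(\Theta)=\sum_{x\in\{0,\dots,n\}^K}\phi_{ab}\Big(\sum_{j}\theta_j\prod_{k=1}^K\binom n{x_k}\theta_{kj}^{x_k}(1-\theta_{kj})^{n-x_k}\Big).$$
To interpret it, take $n$ labeled rows from each community and record the count vector $x$ of each column. Then $I_{ab}$ compares how new rows of communities $a$ and $b$ spread their edges over the values of $x$. Thinning the counts shows that
$$I(\lambda\Theta)\ge\lambda I(\Theta)\qquad\text{for }1\le\lambda\le1/p_{max}.\tag{2.1}$$

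### 2.2 Algorithm description

Let $n_0=\lfloor n/(4\alpha K)\rfloor$. A *training array* consists of $n_0$ bits for each pair $(k,j)\in[K]\times[n_2]$. It is *genuine* if its bits are independent and those of $(k,j)$ have law $\mathcal B(\theta_{kj})$. The first algorithm turns a training array into a short list of column weights. Put $H=\lceil e^{38K}\rceil$.

**Algorithm 1 (`Pool`).** *Input:* a training array.

For each $\lambda\in\{2,4,\dots,2^\ell\}$, mark all bits as unread and perform the steps below. A *trial* for $(k,j)$ reads and returns the next unread bit with probability $1/\lambda$. It returns $0$ otherwise, or if no bit is left.

1. For each $(k,j)$, run $\mathrm{Poi}(42n)$ trials. Let $U_j\in\mathbb N^{2K}$ list the $K$ numbers of ones, followed by the $K$ numbers of zeros. Obtain $V_j$ in the same way from $\mathrm{Poi}(6n)$ further trials.
2. Draw $h_j$ uniformly from $[H]$. Put column $j$ in the *pool*
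$$g_j=(h_j,c_j,q_j),\qquad c_j=\lfloor\sqrt{U_j/7}\rfloor,\quad q_j=\lfloor\ell^5\sqrt{V_j}\rfloor .$$
3. For each $(k,j)$, run $\mathrm{Poi}(t)$ further trials, where $t=\lambda n_0/4$. Let $X_{kg}$ be the total number of ones obtained for community $k$ in pool $g$.
4. For each $a\ne b$, set $u_g=(X_{ag}-X_{bg})/(X_{ag}+X_{bg})$. Call $g=(h,c,q)$ *light* if the coordinates $a,b$ of $c$ satisfy $c_a+c_b\le20\sqrt\ell$. Let $\mathcal F$ be either the set of light pools or its complement. For both choices and each $\eta\in\{2^{-1},\dots,2^{-\ell}\}$, add to the list the vector
$$w_j=\eta\,u_{g_j}\mathbf 1\{g_j\in\mathcal F\}.$$

*Output:* a list of at most $2K^2\ell^2\le n$ vectors in $[-1/2,1/2]^{n_2}$.

The second algorithm removes the need for labels.

**Algorithm 2 (`Refute`).** *Input:* $A$, $K$ and $\alpha$.

1. Declare each entry of $A$ a training entry or a test entry by an independent fair coin.
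2. For each $y\in[K]^n$, form a training array. The bits of $(k,j)$ are the first $n_0$ training entries $A_{ij}$ with $y_i=k$, padded with zeros if necessary. Let $W(y)$ be the output of `Pool` on this array.
3. For rows $i\neq i'$, let $e_w(i,i')=\prod_j\big(1+w_j(A_{ij}-A_{i'j})\big)$. The product is over the columns in which both entries are test entries.
4. Say that $y$ *refutes* $x\in[K]^n$ if $d=d(x,y)\ge1$ and
$$\prod_{(i,i')\in\mathcal M}e_w(i,i')\ge n^{6d}$$
for some $w\in W(y)$ and some set $\mathcal M$ of at most $d$ disjoint ordered pairs $(i,i')$ with $x_i=x_{i'}$.

*Output:* a labeling that is not refuted, or an arbitrary labeling if there is none.

**Computational complexity.** `Refute` searches exhaustively and is not a polynomial-time algorithm. The model includes instances with few informative columns. Computational barriers are conjectured for their Gaussian analogues (Löffler et al., 2022). We do not address that question here.

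## 3 Main results

Assumptions 1 and 2 are in force throughout. We begin with the regimes in which knowing the model is worth only a constant factor.

**Theorem 1.** *Fix $\epsilon>0$ and suppose that at least one of the following holds:*

- *(a) $K=2$;*
- *(b) $L\le n^{1-\epsilon}$;*
- *(c) all rows, or all columns, have expected degree at most $n^{2/(K-1)-\epsilon}$.*

*There is a constant $C=C(K,\alpha)$ with the following properties.*

1. *If $\Theta/C$ is recoverable, or if $I(\Theta/C)\ge\log n$, then `Refute` succeeds w.h.p.*
2. *If $Cp_{max}\le1$ and $I(C\Theta)\le\log n$, then $\Theta$ is not recoverable.*

**Remark 1.** Suppose that $np_{max}\le1$ and $\sum_j(\theta_{aj}-\theta_{bj})^2\gtrsim n_2p_{max}^2$ for all $a\ne b$. Consider the two terms of $I_{ab}$ in which $x$ is the $a$-th or the $b$-th unit vector, and write each as $\phi(u,v)$. Their values of $u-v$ differ by $\gtrsim n\sum_j(\theta_{aj}-\theta_{bj})^2$, and both have $u+v\lesssim nn_2p_{max}^2$. Hence $I(\Theta)\gtrsim n_1n_2p_{max}^2$, and Theorem 1 gives back the sparsity level known in the homogeneous case.

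The next theorem covers all sparsity levels and all values of $L$. Define
$$\Lambda_1=\min\Big\{\Big(\frac{D^{K-1}}{n^2}\Big)^{\frac1{K+3}},\Big(\frac Ln\Big)^{\frac12}\Big\},\qquad \Lambda_2=\min\Big\{\Big(\frac{D^{K-2}}{n^2}\Big)^{\frac3{3K+2}},\Big(\frac Ln\Big)^{\frac34}\Big\}.$$

**Theorem 2.** *There is a constant $C=C(K,\alpha)$ such that, for all $1\le D\le n$ and $L\le n_2$,*
$$\ell^{-C}\max\{1,\Lambda_1,\Lambda_2\}\le\Lambda(D,L)\le\ell^{C}\max\{1,\Lambda_1,\Lambda_2\}.$$
*The upper bound is attained by `Refute`, which uses neither $D$ nor $L$ and succeeds w.h.p.*

Taking $D=n$ and $L=n_2$ removes all restrictions on $\Theta$. The two theorems then give the following.

**Corollary 1.** *The price $\Lambda(n,n_2)$ is $O(1)$ for $K=2$ and at most $\ell^C$ for $K=3$. For $K\ge4$ and $n_2\ge n^3$, it equals $n^{\gamma_K+o(1)}$, where*
$$\gamma_K=\frac{K-3}{K+3}\quad(4\le K\le7),\qquad\gamma_K=\frac{3(K-4)}{3K+2}\quad(K\ge8).$$

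**Remark 2.** The exponent $2/(K-1)$ has a simple explanation. The counts of column $j$ locate $\sqrt{n\theta_j}$ up to an error of order one. So about $D^{(K-1)/2}$ regions can be distinguished near the hyperplane $\theta_a=\theta_b$. The oracle knows which community each region favors, while $n$ rows can pay for learning about $n$ such preferences. The term $\Lambda_2$ comes from the $D^{(K-2)/2}$ regions in which both $a$ and $b$ have very few edges.

## 4 A necessary condition for exact recovery

Let $p$ be a random matrix in $[0,1/2]^{K\times n_2}$ with columns $p_j$. Given $p$, let $T_s$ consist of $s$ independent $\mathcal B(p_{kj})$ variables for each $(k,j)$. Define
$$J_{ab}(s)=\sum_j\mathbb E\,\phi_{ab}\big(\mathbb E[p_j\mid T_s]\big).$$
By Jensen's inequality, conditioning on more information can only increase such a quantity. In particular, $J_{ab}$ is nondecreasing.

**Proposition 1.** *Let $A$ be generated from $p/3$. Suppose that some estimator succeeds with probability at least $0.8$, averaged over $p$, for every balanced $z$. Then $J_{ab}(3n)\ge c_1\log n$ for all $a\ne b$, where $c_1\in(0,1)$ is an absolute constant.*

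*Proof.* Let $m=\lfloor n^{1/5}\rfloor$ and $r=\lfloor(\log_4n)/10\rfloor$. We assume that $J_{ab}(3n)\le r/400$ and derive a contradiction.

A *piece* with sign $\sigma$ shows each column $j$ independently with probability $1/r$. In a shown column it displays a pair $(X_j,Y_j)\sim\mathcal B(p_{aj})\otimes\mathcal B(p_{bj})$ if $\sigma=1$, and the reversed pair if $\sigma=-1$. A *query* consists of $r$ pieces with a common sign. Signs are uniform, and all samples are independent given $p$ and the signs.

**Step 1: a piece carries little information.** Fix $s\le2n$. Let $P_\pm$ be the joint law of $T_s$ and a piece with sign $\pm1$. Reversing each displayed pair by a fair coin sends both laws to the same law $Q$.

Condition on $T_s$, the shown columns and the sums $X_j+Y_j$. Under $Q$, the nonzero differences $X_j-Y_j$ are independent fair signs. By the chain rule and convexity, $\mathrm{KL}(P_+\|Q)$ is at most the sum of the expected divergences of these signs, each conditioned on all other variables. A sign with mean $u$ has divergence at most $u^2$ from a fair sign.

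Let $\mathcal G_j$ be generated by $T_s$ and the part of the piece outside column $j$. We obtain
$$\mathrm{KL}(P_+\|Q)\le\frac1r\sum_j\mathbb E\,\phi\Big(\mathbb E[p_{aj}(1-p_{bj})\mid\mathcal G_j],\ \mathbb E[p_{bj}(1-p_{aj})\mid\mathcal G_j]\Big)\le\frac2rJ_{ab}(s+1).$$
The last step uses $p\le1/2$ and the fact that $\mathcal G_j$ can be simulated from $T_{s+1}$. The same bound holds for $P_-$. Pinsker's inequality gives $d_{TV}(P_+,P_-)\le0.1$. So the Bayes error for the sign of a piece is at least $0.45$.

**Step 2: pinning.** Let $h_1(s)$ be the entropy of the sign of a piece, conditional on the piece and $T_s$. Define $h_2(s)$ in the same way for a query. Both functions are nonincreasing with values in $[0,\log2]$. So some $s\in[n,2n]$ satisfies
$$h_e(s)-h_e(s+mr)\le Cmr/n\qquad(e=1,2).$$
We fix this $s$.

Take $u\le m$ pieces ($e=1$) or queries ($e=2$), denoted $W_1,\dots,W_u$, with independent signs $\sigma_1,\dots,\sigma_u$. Let $P$ be the law of $(\sigma,W,T_s)$. Let $\tilde P$ be the law obtained by redrawing each $\sigma_i$ independently from $P(\sigma_i\mid W_i,T_s)$.

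The variables $(\sigma_{-i},W_{-i})$ can be simulated from $mr$ extra samples for each $(k,j)$. Hence the entropy of $\sigma_i$ given all other variables is at least $h_e(s+mr)$. The chain rule gives
$$\mathrm{KL}(P\|\tilde P)\le u\,\big(h_e(s)-h_e(s+mr)\big),\qquad d_{TV}(P,\tilde P)\le\delta:=Cm\sqrt{r/n}.$$

**Step 3: a product rule is nearly optimal.** Given pieces $W_1,\dots,W_r$, let $\psi$ be the sign that maximizes $\prod_iP(\sigma_i=\cdot\mid W_i,T_s)$. Ties are broken by a fair coin.

Under $\tilde P$, the rule $\psi$ maximizes the probability that all $r$ signs equal the output. Under $P$, for any rule, this probability is $2^{1-r}$ times the success probability of the rule on a query. So on a query, $\psi$ is within $2^r\delta$ of the optimal success probability.

Now take $m$ queries and try to find all their signs. Under $\tilde P$ it is optimal to use the Bayes rule separately on each query. Replacing it by $\psi$ loses at most $m2^r\delta$. Under $P$, applying $\psi$ to each query is therefore optimal up to $m2^r\delta+2\delta=o(1)$.

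**Step 4: the product rule fails.** Given $(p,T_s)$, let $\rho$ be the probability that the true sign of a piece has posterior probability at most $1/2$. By symmetry, $\rho$ does not depend on that sign. Step 1 gives $\mathbb E\rho\ge0.45$, so $\mathbb P(\rho\ge1/4)\ge1/4$.

Given $(p,T_s)$ with $\rho\ge1/4$, the rule $\psi$ errs on each query independently, with probability at least $4^{-r}/2$. Since $m4^{-r}\to\infty$, it finds all $m$ signs with probability at most $3/4+o(1)$. By Step 3, the same bound holds for every rule.

**Step 5: reduction.** Fix a balanced $z$ and pair $m$ rows of community $a$ with $m$ rows of community $b$. Exchange the labels in the $i$-th pair when $\sigma_i=-1$. The unpaired rows can be simulated by thinning $T_s$.

To simulate the $i$-th pair, note that the $i$-th query shows column $j$ with probability at least $1-1/e>5/9$. So we can draw independent $\xi,\xi'\sim\mathcal B(1/3)$, coupled only with this event, such that both vanish when $j$ is not shown. We output $(\xi X_j,\xi'Y_j)$, using the first pair displayed in column $j$.

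The simulated graph has parameter $p/3$, and its partition determines all $m$ signs. The assumed estimator finds them with probability at least $0.8$. This contradicts Step 4. ∎

## 5 Analysis of the estimator

In Sections 5.1 and 5.2, $p\in[0,1/2]^{K\times n_2}$ is deterministic and $a\ne b$ are fixed. Write $\mathcal J_{ab}(p)$ for $J_{ab}(3n)$ when the columns of $p$ are put in uniformly random order. Conditioning each column only on its own first $n$ samples per community gives
$$I_{ab}(p)\le\mathcal J_{ab}(p).\tag{5.1}$$

Let $s=6n$ and $\mu_j=s\,(p_j,\mathbf 1-p_j)\in\mathbb R_+^{2K}$. We consider the pools built from independent $U_j\sim\mathrm{Poi}(7\mu_j)$ and $V_j\sim\mathrm{Poi}(\mu_j)$. This is their law in `Pool` when the trials are independent $\mathcal B(p_{kj})$ variables. The divergence that remains after pooling is
$$Z=\sum_g\phi_{ab}\Big(\sum_{j:g_j=g}p_j\Big).$$

### 5.1 Pooling retains the information of the oracle

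**Proposition 2.** $\mathcal J_{ab}(p)\le C\,\mathbb EZ+o(1)$.

*Proof.* Let $\pi(v)$ be the column placed at position $v$, and let $F_j=\mathrm{Poi}(\mu_j)$. Replace each sample size $3n$ by an independent $\mathrm{Poi}(6n)$ variable. With probability at least $1/2$, all of these are at least $3n$. The numbers of ones and zeros are sufficient statistics, and at position $v$ they have law $F_{\pi(v)}$. Hence $\mathcal J_{ab}(p)\le2J'$, where
$$J'=n_2\,\mathbb E\,\phi_{ab}\big(\mathbb E[p_{\pi(1)}\mid\text{all counts}]\big).$$

Let $Q_c$ be the uniform law on $\{x\in\mathbb N^{2K}:\lfloor\sqrt x\rfloor=c\}$. Applying Lemma 2 of the appendix to each coordinate gives probability laws $F'_j$ such that
$$F_j=\frac1H\sum_c\mathbb P(c_j=c)\,Q_c+\Big(1-\frac1H\Big)F_j'.$$
We can therefore generate the counts as follows.

- Draw $\pi$. Then draw independent marks $(h_j,c_j)$, conditioned on $h_{\pi(1)}=1$.
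- At position $1$, draw the counts from $F_{\pi(1)}$, independently of the marks.
- At position $v\ge2$, with $j=\pi(v)$, draw the counts from $Q_{c_j}$ if $h_j=1$ and from $F_j'$ otherwise.

Now reveal the mark of every column, the mark found at every position, and $\pi(v)$ whenever $h_{\pi(v)}\ne1$. Given this information and the counts at positions $v\ge2$, all compatible permutations are equally likely.

Let $G_{h,c}$ be the set of columns with mark $(h,c)$. It follows that $\pi(1)$ is conditionally uniform on the set $G=G_{1,c}$, where $(1,c)$ is the mark at position $1$. By Jensen's inequality,
$$J'\le n_2\,\mathbb E\frac{\Phi(G)}{|G|},\qquad\text{where }\ \Phi(G)=\sum_x\phi_{ab}\Big(\sum_{j\in G}p_jF_j(x)\Big).$$

The probability that $\pi(1)=j$ and that the marks take given values is $(H/n_2)\mathbf 1\{h_j=1\}$ times the unconditioned probability of those marks. Summing over $j\in G$ cancels the factor $1/|G|$. So, with unconditioned marks,
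$$J'\le H\sum_c\mathbb E\,\Phi(G_{1,c})=\sum_{h,c}\mathbb E\,\Phi(G_{h,c}).$$

Next, apply Lemma 3 of the appendix to the $2K$ coordinates of $x$ in turn, each time fixing the other coordinates. This gives
$$\Phi(G)\le C\sum_q\phi_{ab}\Big(\sum_{j\in G}p_j\,\mathbb P(q_j=q)\Big)+Ce^{-\ell}|G|.$$
The $q_j$ are independent of the marks. A last use of Jensen's inequality yields $J'\le C\,\mathbb EZ+Cn_2e^{-\ell}$. ∎

### 5.2 Concentration of the pooled divergence

For an integer $d\ge0$, define
$$R_d(p)=\min_{\tau\ge1}\Big\{\tau^{d/2}+\#\{\text{distinct columns }p_j\text{ with }n\|p_j\|_\infty>\tau\}\Big\}.$$

**Proposition 3.** *We have $Z\ge c\,\mathbb EZ-o(1)$ w.h.p. If the entries of $p$ are at most $1/100$, then also*
$$\mathbb EZ\le C\,I_{ab}(100p)+\ell^CR_{K-1}(p)/n+o(1).$$

*Proof.* Say that column $j$ *fits* the pool $(h,c,q)$ if both $c$ and $q/\ell^5$ are within $2\sqrt\ell$ of $\sqrt{\mu_j}$ in every coordinate. By (A.1), every column fits its own pool with probability at least $1-8Kn_2e^{-\ell}$. We discard the columns that do not. This leaves $Z$ unchanged w.h.p. and changes $\mathbb EZ$ by $o(1)$.

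Let $\chi_{jg}$ indicate that $g_j=g$ and that $j$ fits $g$. Set
$$m_j=p_{aj}+p_{bj},\quad\delta_j=p_{aj}-p_{bj},\quad M_g=\sum_j\chi_{jg}m_j,\quad\Delta_g=\sum_j\chi_{jg}\delta_j,$$
$$Z_g=\Delta_g^2/M_g,\qquad\bar Z_g=(\mathbb E\Delta_g)^2/\mathbb EM_g.$$
We only consider pools that some column fits. Call a pool *far* if $|c_a-c_b|>20\sqrt\ell$, and *near* otherwise. Light pools are near.

**Step 1: counting pools.** Each column fits at most $\ell^C$ pools, and equal columns fit the same pools.

Consider the pools fitted by columns with $n\|p_j\|_\infty\le\tau$. The first $K$ coordinates of $c$ are at most $\sqrt{6\tau}+2\sqrt\ell$. They determine the pool up to $\ell^C$ choices, because $\sqrt{s(1-x)}$ is a $1$-Lipschitz function of $\sqrt{sx}$ for $x\le1/2$. In a near pool, $c_a$ determines $c_b$ up to $O(\sqrt\ell)$ choices. In a light pool, both have $O(\sqrt\ell)$ possible values. Hence
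$$\#\{\text{near pools}\}\le\ell^CR_{K-1}(p),\qquad\#\{\text{light pools}\}\le\ell^CR_{K-2}(p).\tag{5.2}$$

**Step 2: far pools.** Let $j$ fit a far pool. Then $\sqrt{sp_{aj}}\pm\sqrt{sp_{bj}}$ equals $c_a\pm c_b$ up to a factor in $[0.8,1.2]$. So $\delta_j/m_j$ has the same sign and the same order as $(c_a-c_b)/(c_a+c_b)$. Writing $\kappa_j=\phi_{ab}(p_j)$, we get
$$Z_g\asymp\sum_j\chi_{jg}\kappa_j,\qquad\mathbb EZ_g\asymp\bar Z_g,\qquad Z_g\gtrsim1/s\ \text{ if }g\text{ is nonempty}.\tag{5.3}$$

The far pools thus contribute, up to constants, a sum of independent variables indexed by $j$. A column with $\kappa_j>C\ell/s$ fits only far pools, so w.h.p. all such columns contribute. The remaining sum has variance at most $C\ell/s=o(1)$ times its mean. By Chebyshev's inequality, w.h.p. it is at least half its mean minus $o(1)$.

**Step 3: near pools.** Let $g$ be near and $\nu=c_a+c_b+\sqrt\ell$. Every column that fits $g$ satisfies
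$$m_j\le\bar m:=C\nu^2/s,\qquad|\delta_j|\le\beta m_j\ \text{ with }\ \beta:=C\sqrt\ell/\nu.$$
By Bernstein's inequality, with probability at least $1-4e^{-\ell}$,
$$\max\big\{|M_g-\mathbb EM_g|,\ |\Delta_g-\mathbb E\Delta_g|/\beta\big\}\lesssim\sqrt{\ell\bar m\,\mathbb EM_g}+\ell\bar m.$$

Put $\gamma=\ell^2/s$, so that $\beta^2\ell\bar m\lesssim\gamma$. If $\mathbb EM_g$ is at most a large constant times $\ell\bar m$, then $Z_g$ and $\bar Z_g$ are both $O(\gamma)$. Otherwise $M_g\asymp\mathbb EM_g$ and $(\Delta_g-\mathbb E\Delta_g)^2\lesssim\gamma\,\mathbb EM_g$. In both cases,
$$Z_g\le C_0(\bar Z_g+\gamma),\qquad\bar Z_g\le C_0(Z_g+\gamma).\tag{5.4}$$
There are at most $n_2\ell^C$ pools, and $Z\le n_2$. So (5.4) holds for all near pools w.h.p., and its failure contributes $o(1)$ to $\mathbb EZ$.

For near pools with $\bar Z_g\ge2C_0\gamma$, (5.4) gives $Z_g\asymp\bar Z_g$. For the others it gives $Z_g\le C\gamma$, so we may truncate $Z_g$ at $C\gamma$. Two variables $Z_g,Z_{g'}$ are independent unless some column fits both pools. For each $g$, this leaves at most $\ell^C$ pools $g'$. The truncated sum therefore has variance at most $\ell^C\gamma=o(1)$ times its mean. Chebyshev's inequality and Step 2 prove the first claim.

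**Step 4: the expectation.** By (5.2), (5.3) and (5.4),
$$\mathbb EZ\le C\sum_g\phi_{ab}\Big(\sum_jp_j\,\mathbb P(g_j=g)\Big)+\ell^CR_{K-1}(p)/n+o(1).$$
The pool $g_j$ is computed from $\mathrm{Poi}(48n)$ trials for each community. A $\mathcal B(p_{kj})$ trial can be simulated by using a $\mathcal B(100p_{kj})$ variable with probability $1/100$. Except with probability $e^{-cn}$, at most $n$ such variables are needed. Up to this error, $g_j$ is obtained by a fixed Markov kernel from the binomial counts that define $I_{ab}(100p)$. So the sum over $g$ is at most $I_{ab}(100p)+o(1)$. ∎

### 5.3 From weights to exact recovery

Define the *margin* of a vector $w$ by
$$\Gamma_{ab}(w)=\sum_j\big[w_j(\theta_{aj}-\theta_{bj})-2w_j^2(\theta_{aj}+\theta_{bj})\big].$$

**Lemma 1.** *Replace `Pool` by any procedure that returns at most $n$ vectors in $[-1/2,1/2]^{n_2}$. Suppose that, on a genuine training array, w.h.p. the list contains for each $a\ne b$ a vector with $\Gamma_{ab}(w)\ge36\alpha K^2\log n$. Then `Refute` succeeds w.h.p.*

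*Proof.* There are at most $K!(nK)^d$ labelings at distance $d$ from $z$.

**The truth is not refuted.** Condition on the split, the training entries and all the lists. For disjoint pairs inside true communities, $\prod_{\mathcal M}e_w$ is nonnegative with mean one. There are at most $n^{2d}$ choices of $\mathcal M$. By Markov's inequality, $z$ is refuted with probability at most
$$\sum_{d\ge1}K!(nK)^d\cdot n\cdot n^{2d}\cdot n^{-6d}=o(1).$$

**The truth refutes every other partition.** The array for $y=z$ needs padding with probability at most $Kn_2e^{-cn}$. For the analysis, pad it with fresh $\mathcal B(\theta_{kj})$ variables. It is then genuine, and independent of the split and the test entries. Condition on a list $W(z)$ with the stated margins.

Let $d=d(x,z)\ge1$, and let $f(k)$ be a most frequent value of $x$ on the true community $k$. This value occurs there at least $n/(\alpha K^2)$ times. Either $f(a)=f(b)$ for some $a\ne b$, or $f$ is a permutation. In the second case at least $d$ rows have $x_i\ne f(z_i)$. So for some $a\ne b$, at least $d/K^2$ rows of community $b$ have $x_i=f(a)$.

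In both cases there is a set $\mathcal M$ of $\lceil d/(\alpha K^2)\rceil$ disjoint pairs $(i,i')$ with $z_i=a$, $z_{i'}=b$ and $x_i=x_{i'}$. For $|u|\le1/2$ we have $1/(1+u)\le1-u+2u^2$. Each column enters $e_w(i,i')$ with probability $1/4$. Therefore
$$\mathbb E\big[1/e_w(i,i')\big]\le e^{-\Gamma_{ab}(w)/4}.$$
Choose $w\in W(z)$ with the stated margin. By independence and Markov's inequality, $\prod_{\mathcal M}e_w<n^{6d}$ with probability at most $n^{6d}n^{-9d}$. A union bound over $x$ completes the proof. ∎

### 5.4 Learning the weights

**Proposition 4.** *There is a constant $C_1$ with the following property. Let $\lambda\in[C_1,2^\ell]$ be a power of two and let $p=\Theta/\lambda$. Suppose that $\mathcal J_{ab}(p)\ge c_1\log n$ for all $a\ne b$, and that*
$$\lambda\ge\ell^{C_1}\max\Big\{\Big(\frac{R_{K-1}(p)}n\Big)^{1/2},\Big(\frac{R_{K-2}(p)}n\Big)^{3/4}\Big\}.\tag{5.5}$$
*Then `Refute` succeeds w.h.p.*

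*Proof.* We check the hypothesis of Lemma 1, using the iteration $\lambda$ of `Pool`. It reads $\mathrm{Poi}(48n/\lambda+n_0/4)$ bits for each $(k,j)$, so w.h.p. it never runs out. We may therefore treat all trials as independent $\mathcal B(p_{kj})$ variables. Note that $t\asymp\lambda n$ and $t\ge s$.

Fix $a\neq b$. By Propositions 2 and 3, w.h.p. every column fits its pool and $Z\gtrsim\log n$. Condition on such pools. Let $\mathcal F$ be one of the two families that carries at least half of $Z$. Let $F$ be its number of pools with $M_g>0$. All sums below are over these pools. Put
$$S=\sum u_g\Delta_g,\qquad V=\sum u_g^2M_g,\qquad\Psi=\sum Z_g(1-e^{-tM_g}).$$
Then $\Gamma_{ab}(w)=\lambda(\eta S-2\eta^2V)$.

**Step 1: the margin.** The $u_g$ are independent, and $N_g=X_{ag}+X_{bg}$ has law $\mathrm{Poi}(tM_g)$. Given $N_g\ge1$, the variable $u_g$ is an average of $N_g$ independent signs with mean $b_g=\Delta_g/M_g$. Hence
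$$\mathbb ES=\Psi,\qquad\mathrm{Var}(u_g)\lesssim\min\{tM_g,\,1/(tM_g)\},\qquad\mathrm{Var}(S)\lesssim\Psi/t.$$
Expanding the square gives
$$V\le2S+\sum M_g(u_g-b_g)^2\,\mathbf 1\{N_g\ge1\}.$$
Each term of the last sum has second moment at most $CM_g^2\,\mathbb E[N_g^{-2};N_g\ge1]\lesssim t^{-2}$.

By Chebyshev's inequality, with probability at least $1-C/(t\Psi)$ we have $S\ge\Psi/2$ and $V\le2S+\Psi+CF/t$. Take $\eta$ dyadic and comparable to a small constant times $\min\{1,t\Psi/F\}$. Then
$$\Gamma_{ab}(w)\gtrsim\lambda\min\{\Psi,\ t\Psi^2/F\}.\tag{5.6}$$

**Step 2: the pools are not light.** Every nonempty pool of $\mathcal F$ has $M_g\ge1/s\ge1/t$. So $\Psi\asymp\sum Z_g\gtrsim\log n$. By (5.3), there are $O(t\Psi)$ nonempty far pools. Together with (5.2), this gives $F\lesssim t\Psi+\ell^CR_{K-1}(p)$. The right side of (5.6) is thus at least
$$c\log n\cdot\min\Big\{\lambda,\ \frac{\lambda^2n}{\ell^CR_{K-1}(p)}\Big\}.$$

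**Step 3: the pools are light.** Now $F\le F_0:=\ell^CR_{K-2}(p)$. The pools with $Z_g\ge1/F_0$ carry all but at most $1$ of $\sum Z_g$. Since $M_g\ge Z_g$, we get $\Psi\gtrsim\log n\cdot\min\{1,t/F_0\}$. The right side of (5.6) is thus at least
$$c\log n\cdot\min\big\{\lambda,\ \lambda^4(n/F_0)^3\big\}.$$

For $C_1$ large, (5.5) makes both lower bounds exceed any prescribed constant times $\log n$. In particular $t\Psi\asymp n\lambda\Psi\gtrsim n$. So the failure probability in Step 1 is $o(1)$, and the chosen $\eta\gtrsim1/n_2$ is in the range used by `Pool`. Lemma 1 applies. ∎

## 6 Proofs of the main results

### 6.1 Proof of Theorem 1

We may assume $\epsilon<1/K$. Each hypothesis implies $R_{K-1}(\Theta)\lesssim n^{1-\epsilon/4}$.

- Under (a), take $\tau=n$.
- Under (b), take $\tau=1$.
- Under (c), take $\tau=n^{2/(K-1)-\epsilon/2}$. If the column degrees are bounded as stated, no column has $n\|\theta_j\|_\infty>\tau$. If the row degrees are, at most $Kn^{1-\epsilon/2}$ columns do.

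Since $R_{K-2}\le R_{K-1}$, condition (5.5) holds for any fixed power of two $\lambda\ge C_1$. Let $p=\Theta/\lambda$ and $C\ge3\lambda$.

If $\Theta/C$ is recoverable, then so is $p/3$. Proposition 1 then gives $\mathcal J_{ab}(p)\ge c_1\log n$ for all $a\neq b$. If $I(\Theta/C)\ge\log n$, the same bound follows from (2.1) and (5.1). Proposition 4 proves part 1.

For part 2, take $C\ge300$ and suppose that $\Theta$ is recoverable. Apply Propositions 1, 2 and 3 with $p=3\Theta$. Since $R_{K-1}(3\Theta)\lesssim R_{K-1}(\Theta)$, we get $I(300\Theta)\gtrsim\log n$. By (2.1), $I(C\Theta)>\log n$ when $C$ is large enough. ∎

### 6.2 Proof of Theorem 2: upper bound

For $\Theta$ in the class of Definition 2,
$$R_d(\Theta/\lambda)\le\min\big\{L+1,\ \max(1,D/\lambda)^{d/2}\big\}.$$
Moreover,
$$\begin{aligned}(D/\lambda)^{(K-1)/2}\le n\lambda^2&\iff\lambda^{K+3}\ge D^{K-1}/n^2,\\(D/\lambda)^{(K-2)/2}\le n\lambda^{4/3}&\iff\lambda^{(3K+2)/3}\ge D^{K-2}/n^2.\end{aligned}\tag{6.1}$$

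Let $\lambda$ be the smallest power of two above $\ell^C\max\{1,\Lambda_1,\Lambda_2\}$, with $C$ large. Then (5.5) holds, and $\lambda\le2n\ell^C\le2^\ell$. If $\Theta/(3\lambda)$ is recoverable, Propositions 1 and 4 show that `Refute` succeeds w.h.p. Hence $3\lambda$ is admissible. ∎

### 6.3 Proof of Theorem 2: lower bound

We always have $\Lambda(D,L)\ge1$. Suppose that some admissible $\lambda\ge1$ satisfies $\lambda\le\ell^{-C}\Lambda_e$, where $e\in\{1,2\}$ and $C$ is large. Put $d=K-e$. Then $d\ge1$, because $\Lambda_2<1$ when $K=2$.

Let $G$ be the largest integer with $G^d<L$ and $10\ell G\le\sqrt{D/\lambda}$. Let $N=G^d$ and $\zeta=\ell^2/N$. The computation in (6.1) gives
$$N\ge n\ell^{10}\lambda^2\ \text{ if }e=1,\qquad N\ge n\ell^{10}\lambda^{4/3}\ \text{ if }e=2.\tag{6.2}$$
In particular, $G\ge2$ and $n\lambda\zeta\le1$.

**Step 1: construction.** We build a random matrix $\Theta^0$. It has $N$ independent columns indexed by $u\in[G]^d$, and all its other columns are zero. For $k\ge3$, set $\sqrt{n\theta^0_{ku}}=\ell\,u_{k-e}$. The first two coordinates are as follows.

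- If $e=1$, draw a fair sign $\sigma_u$ and set
$$\sqrt{n\theta^0_{1u}}=\ell u_1+\sigma_u\sqrt{n\zeta},\qquad\sqrt{n\theta^0_{2u}}=\ell u_1-\sigma_u\sqrt{n\zeta}.$$
- If $e=2$, let $(\theta^0_{1u},\theta^0_{2u})$ equal $\frac1{n\lambda}(1,1)$, $(\zeta,0)$ or $(0,\zeta)$, with probabilities $1/2$, $1/4$ and $1/4$.

The matrix $\Theta=\lambda\Theta^0$ has at most $L$ distinct columns and satisfies $np_{max}\le D/25$.

**Step 2: $\Theta^0$ is recoverable w.h.p.** On a genuine training array for $\Theta^0$, the empirical frequencies estimate every $\sqrt{n\theta^0_{kj}}$ to within $O(\sqrt\ell)$ w.h.p., by (A.1). Rounding to multiples of $\ell$ identifies the zero columns and the index $u$ of every other column. The oracle therefore learns the parameters of each column. It can use the weights
$$w_j=\frac{\theta^0_{aj}-\theta^0_{bj}}{4(\theta^0_{aj}+\theta^0_{bj})},\qquad\text{whose margin is }\ \frac18\sum_j\phi_{ab}(\theta^0_j).$$

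For $\{a,b\}=\{1,2\}$, the margin is $\gtrsim N\zeta=\ell^2$. When $e=2$, this uses the event that at least $N/4$ columns are of the last two types, which holds w.h.p. For any other pair, at least $N/2$ columns satisfy $|\sqrt{n\theta^0_{aj}}-\sqrt{n\theta^0_{bj}}|\ge\ell-1$. The margin is then $\gtrsim N\ell^2/n\ge\ell^2$. Lemma 1 shows that $\Theta^0$ is recoverable.

Since $\lambda$ is admissible, one estimator succeeds on $\Theta$ with average probability at least $0.9-o(1)$. Proposition 1, applied to the random matrix $p=3\Theta$, gives
$$J_{12}(3n)\ge c_1\log n.\tag{6.3}$$
We now show that this is false. The columns are independent, so each posterior uses only the samples of its own column.

**Step 3: the case $e=1$.** The sum $p_{1u}+p_{2u}$ does not depend on $\sigma_u$. So column $u$ contributes
$$\phi_{12}(p_u)\,\mathbb E\big(\mathbb E[\sigma_u\mid T_{3n}]\big)^2$$
to $J_{12}(3n)$. The first factor is $O(\lambda\zeta)$.

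Let $P_\pm$ be the laws of the $6n$ samples of communities $1$ and $2$ in this column, given $\sigma_u=\pm1$. The second factor is
$$\frac12\sum_x\phi\big(P_+(x),P_-(x)\big)\le\sum_x\big(\sqrt{P_+(x)}-\sqrt{P_-(x)}\big)^2\lesssim n\lambda\zeta,$$
because the squared Hellinger distance is subadditive over independent samples. By (6.2),
$$J_{12}(3n)\lesssim Nn\lambda^2\zeta^2=n\lambda^2\ell^4/N=o(1).$$
This contradicts (6.3).

**Step 4: the case $e=2$.** Put $\nu=3/n$ and $\zeta'=3\lambda\zeta\le\nu$. Let $P_0,P_+,P_-$ be the laws of the same $6n$ samples when $(p_{1u},p_{2u})$ equals $(\nu,\nu)$, $(\zeta',0)$ and $(0,\zeta')$ respectively. Column $u$ contributes at most
$$\sum_x\frac{\zeta'^2\,\big(P_+(x)-P_-(x)\big)^2}{\nu P_0(x)}.$$

The term $x=0$ vanishes. If $x$ has $k\ge1$ ones, then $P_\pm(x)\le\zeta'^k$ and $P_0(x)\ge\nu^k(1-\nu)^{6n}\gtrsim\nu^k$. Hence $P_\pm(x)\lesssim(\zeta'/\nu)P_0(x)$, and the contribution is $O(\zeta'^4/\nu^3)$. By (6.2),
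$$J_{12}(3n)\lesssim Nn^3\lambda^4\zeta^4=n^3\lambda^4\ell^8/N^3=o(1).$$
This again contradicts (6.3). ∎

## A Inequalities for Poisson distributions

Let $\mathrm{kl}(x,\mu)=x\log(x/\mu)-x+\mu$. It satisfies $(\sqrt x-\sqrt\mu)^2\le\mathrm{kl}(x,\mu)\le(x-\mu)^2/\mu$. If $X$ is Poisson or binomial with mean $\mu$, the Chernoff bound therefore gives
$$\mathbb P\big(|\sqrt X-\sqrt\mu|>u\big)\le2e^{-u^2}.\tag{A.1}$$

**Lemma 2.** *Let $\mu\ge0$, $U\sim\mathrm{Poi}(7\mu)$, $x\in\mathbb N$ and $k=\lfloor\sqrt x\rfloor$. Then*
$$\mathrm{Poi}(\mu)(x)\ge\frac{e^{-19}}{2k+1}\,\mathbb P\big(\lfloor\sqrt{U/7}\rfloor=k\big).$$

*Proof.* The case $\mu=0$ is immediate. Otherwise, let $y$ be the point of $[k^2,(k+1)^2]$ closest to $\mu$. By the Chernoff bound, the probability on the right is at most $e^{-7\mathrm{kl}(y,\mu)}$. By Stirling's formula, $\mathrm{Poi}(\mu)(x)\ge e^{-1-\mathrm{kl}(x,\mu)}/(2k+1)$. So it suffices to prove
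$$\mathrm{kl}(x,\mu)\le7\,\mathrm{kl}(y,\mu)+18.$$

Let $\rho=|\sqrt\mu-\sqrt y|$, so that $\rho^2\le\mathrm{kl}(y,\mu)$. If $k=0$, then $\mathrm{kl}(0,\mu)=\mu\le2\rho^2+2$. If $k\ge1$, then $x\le3y$ and $|x-y|\le3\sqrt y$. We use the identity
$$\mathrm{kl}(x,\mu)=\mathrm{kl}(x,y)+\frac xy\,\mathrm{kl}(y,\mu)+(\mu-y)\Big(1-\frac xy\Big).$$
The first term is at most $9$, and the second is at most $3\,\mathrm{kl}(y,\mu)$. The third is at most $3(\rho^2+2\rho\sqrt y)/\sqrt y\le4\rho^2+9$. ∎

**Lemma 3.** *Let $f=\sum_ju_j\mathrm{Poi}(\mu_j)$ and $f'=\sum_jv_j\mathrm{Poi}(\mu_j)$ be finite sums with $u_j,v_j\ge0$. Let $S$ range over the level sets of $x\mapsto\lfloor\ell^5\sqrt x\rfloor$ on $\mathbb N$. For $\ell$ large enough,*
$$\sum_x\phi\big(f(x),f'(x)\big)\le C\sum_S\phi\big(f(S),f'(S)\big)+Ce^{-\ell}\sum_j(u_j+v_j).$$

*Proof.* Divide $\mathbb N$ into *blocks*, the level sets of $\lfloor\ell\sqrt x\rfloor$. Each block is a union of sets $S$.

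On a block $B$ with smallest element $x_0$, delete from $f$ and $f'$ the terms with $|\sqrt{\mu_j}-\sqrt{x_0}|>2\sqrt\ell$. By (A.1), the total mass deleted over all blocks is at most $2e^{-\ell}\sum_j(u_j+v_j)$. Since $\phi$ is Lipschitz, it suffices to treat the remaining terms, one block at a time.

If $x_0<\ell^9$, every $S\subset B$ is a singleton and there is nothing to prove. Otherwise $|B|\asymp\sqrt{x_0}/\ell\ge\ell^{7/2}$, and every $S\subset B$ has diameter $O(|B|/\ell^4)$. On $B$ we can write
$$\mathrm{Poi}(\mu_j)(x)=\mathrm{Poi}(\mu_j)(x_0)\;\omega(x)\,e^{\xi_j(x-x_0)},\qquad\omega(x)=\prod_{i=1}^{x-x_0}\frac{x_0}{x_0+i},\quad\xi_j=\log\frac{\mu_j}{x_0}.$$
Here $1/2\le\omega\le1$ and $|\xi_j||B|\lesssim\ell^{-1/2}$.

So $f+f'\asymp F$ on $B$ for some number $F$, which we may assume is positive. Expanding the exponentials to degree $\ell$ gives
$$f-f'=\omega P+O(e^{-\ell}F)\quad\text{on }B,$$
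where $P$ is a polynomial of degree at most $\ell$.

Let $\|P\|_\infty$ be the supremum of $|P|$ on the convex hull of $B$, and let $\|P\|_2^2$ be the average of $P^2$ over $B$. Markov's inequality for polynomials states that $|P'|\le2\ell^2\|P\|_\infty/(|B|-1)$ on this hull. Hence $|P|\ge\|P\|_\infty/2$ at $\gtrsim|B|/\ell^2$ points of $B$, which gives $\|P\|_\infty\lesssim\ell\|P\|_2$.

A second use of the inequality shows that $P$ varies by $O(\|P\|_2/\ell)$ on each $S$. Let $\bar P$ equal the $\omega$-weighted average of $P$ on each $S$. Then $\|\bar P\|_2\ge\|P\|_2/2$. Therefore
$$\sum_{x\in B}\phi\big(f(x),f'(x)\big)\lesssim\frac{|B|\,\|\bar P\|_2^2}F+e^{-2\ell}F|B|\lesssim\sum_{S\subset B}\phi\big(f(S),f'(S)\big)+e^{-2\ell}F|B|.$$
Since $F|B|\asymp f(B)+f'(B)$, summing over the blocks proves the lemma. ∎
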